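\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Atruth}{\A^{\mathsf{truthful}}}
\newcommand{\CM}{\mathsf{CM}}
\newcommand{\stepCE}{\mathsf{stepCE}}
\newcommand{\stepmax}{\stepCE^{\mathsf{max}}}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\UCal}{\mathsf{UCal}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\err}{\mathsf{err}}
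\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\eps}{\varepsilon}

\title{The Price of Perfect Truthfulness for Calibration Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration measure is \emph{perfectly truthful} if reporting the true probabilities exactly minimizes its expected value. In the batch setting, the known perfectly truthful measures are squared binned errors~\cite{HHW25,LWHH25}. In the sequential setting, no complete and sound measure is perfectly truthful~\cite{GHHUW26}, and no complete decision-theoretic measure is even approximately truthful without smoothing~\cite{QZ25}.

We show that \emph{every} calibration measure with bounded differences in the outcomes can be made perfectly truthful, and we determine the price. For a batch of $T$ binary events, a black-box transformation changes the measure, on every input, by at most the honest forecaster's worst-case expected error plus $O(\sqrt T)$. No continuity or convexity is needed. With $K$ possible outcomes the second term becomes $O(\sqrt{T\log\log K})$, which is optimal. If binary outcomes are revealed in rounds of sizes $m_1,\dots,m_k$, and are conditionally independent within each round, the term becomes $\Theta(\sum_j\sqrt{m_j})$. It follows that a measure can be perfectly truthful and decision-theoretic, and charge honest forecasters $o(T)$, if and only if $k=o(T)$. No smoothing is required.
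\end{abstract}

\section{Introduction}

Calibration errors are used to decide which forecasts to trust. A weather service or a medical risk model is scored by how far the observed frequencies stray from the probabilities it announced~\cite{FV98}, so it has a reason to make this number small. Under the usual measures, misreporting helps. The forecaster can pool different probabilities to average out noise, or bias tomorrow's forecast to cancel today's error~\cite{FH21,QV21}. Haghtalab, Qiao, Yang and Zhao~\cite{HQYZ24} therefore asked for \emph{truthful} calibration measures. Qiao and Zhao~\cite{QZ25} asked for one that is also \emph{decision-theoretic}, meaning that it bounds the regret of every agent who acts on the forecasts~\cite{KLST23}.

The answers so far depend sharply on the protocol. When each outcome is revealed before the next forecast, perfect truthfulness is incompatible with completeness and soundness~\cite{GHHUW26}. For decision-theoretic measures even approximate truthfulness fails, unless the true probabilities are randomly perturbed or the outcomes are restricted~\cite{QZ25}. When all forecasts are made in one batch, Hartline, Hu and Wu~\cite{HHW25} found perfectly truthful measures. These rely on the additivity of variance, so they are quadratic in the forecast errors. The quantities one usually wants to measure, such as regret or the distance from calibration, are not of this form. Two questions remain:
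\begin{quote}
\emph{Which calibration measures can be made perfectly truthful, and at what price?}

\emph{How much feedback can the forecaster receive before this becomes impossible?}
\end{quote}
We answer both. Any measure on which a single outcome has bounded influence can be made perfectly truthful. The price is additive, and it is determined by the feedback schedule.

\subsection{Overview of Results}

We consider $T$ events forecast in $k$ rounds of sizes $m_1,\dots,m_k$. The true probabilities may depend arbitrarily on the outcomes of earlier rounds. Given those, the outcomes within a round are independent. Thus $k=1$ is the batch setting of~\cite{HHW25}, and $k=T$ is the unrestricted sequential setting of~\cite{HQYZ24,QZ25}. Let
\[
W=\sum_{j=1}^k\sqrt{m_j},\qquad\text{so that}\qquad \max\{k,\sqrt T\}\le W\le\sqrt{kT}.
\]
The \emph{cost} of a measure is the worst-case expected penalty of the honest forecaster. A measure is \emph{Lipschitz} if changing one outcome changes it by at most $1$. Its dependence on the forecasts is unrestricted. This matters, because complete decision-theoretic measures must be discontinuous in the forecasts~\cite{QZ25}.

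\paragraph{A universal transformation.} Our main result is the following.

\begin{informal}{Theorem~\ref{thm:main}, Informally}
For every Lipschitz measure $\CM$ on binary outcomes, there is a strictly truthful measure $S\ge\CM$ with $\cost(S)\le\cost(\CM)+O(W)$. In the batch setting, on every input,
\[
\CM\le S\le\max\{\CM,\cost(\CM)\}+O(\sqrt T).
\]
With $K$ outcomes, the $O(\cdot)$ terms grow by a factor of order $\sqrt{\log\log K}$.
\end{informal}

In the batch setting, given a bound on $\cost(\CM)$, an unbiased estimate of $S$ can be computed from $O(KT^2)$ evaluations of $\CM$. Since it is unbiased, the estimate is itself perfectly truthful.

\paragraph{The price is optimal.} Any $S\ge\CM$ has cost at least $\cost(\CM)$. The other terms are necessary as well.

\begin{informal}{Theorems~\ref{thm:feedback} and~\ref{thm:model} and Proposition~\ref{prop:classes}, Informally}
A perfectly truthful measure that bounds the total bias of the forecasts has cost $\Omega(W)$. The factor $\sqrt{\log\log K}$ is necessary already for one batch. Under arbitrary dependence the cost is $\Omega(T)$, even if the forecaster submits its entire model in advance.
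\end{informal}

So for \emph{each} binary Lipschitz measure that bounds the total bias, the cheapest perfectly truthful upper bound on it has cost $\Theta(\cost(\CM)+W)$.

\paragraph{Truthful decision-theoretic calibration.} Applying the transformation to the step calibration error of~\cite{QZ25} answers the question of Qiao and Zhao for every schedule.

\begin{informal}{Corollary~\ref{cor:step} and Proposition~\ref{prop:ucal}, Informally}
There is a strictly truthful, decision-theoretic measure of cost $O(W)$. Every decision-theoretic measure, truthful or not, has cost $\Omega(W)$.
\end{informal}

Up to $O(W)$, our measure is the running maximum of the step calibration error, and we show that this form is forced. We also obtain a strictly truthful measure of cost $O(\sqrt T\log T+W)$ that bounds the \emph{swap} regret of every agent who responds to rounded forecasts (Corollary~\ref{cor:swap}). Finally, every population-level calibration error that can be estimated from samples has a strictly truthful estimator (Corollary~\ref{cor:testable}).

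\subsection{Related Work}

Haghtalab et al.~\cite{HQYZ24} introduced truthfulness for calibration measures. They achieved it up to a constant factor by subsampling the smooth calibration error of~\cite{KF08}. Qiao and Zhao~\cite{QZ25} showed that subsampled step calibration is approximately truthful on product distributions and under smoothed analysis. Their guarantees allow feedback after every event. Ours are exact and need no smoothing, but they are informative only when $k=o(T)$.

Perfectly truthful batch measures are due to Hartline, Hu and Wu~\cite{HHW25}, and were extended to multi-class prediction by Lu et al.~\cite{LWHH25}. The main measure of~\cite{HHW25} is quadratically related to the smooth calibration error. Our transformation approximates the smooth calibration error itself, within the sampling error $O(\sqrt T)$. Their measures are much simpler to compute, and we have not optimized our constants.

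The closest work is that of Gokul, Hartline, Hu, Ullman and Wu~\cite{GHHUW26}. They prove the impossibility result for $k=T$, and they report related independent results of Dewasurendra. Our Theorem~\ref{thm:feedback} is a quantitative version of their hybrid argument for blocks. They also give reductions to \emph{approximate} truthfulness, which subtract a threshold and add a small proper scoring rule. We use both devices. Our new ingredient is a bounded correction that removes the remaining incentive to misreport exactly.

Measures that control downstream regret and can be estimated from samples are studied in~\cite{RSBRW25,BHNU26}. Our application to swap regret follows the analysis of Hu and Wu~\cite{HW24} and uses rounded responses as in~\cite{BHNU26}.

\section{Preliminaries}

\subsection{Prediction in Rounds}

Outcomes lie in a set $\Y$ of size $K\ge2$, and $\Delta(\Y)$ is the set of distributions on $\Y$. In the binary case, $\Y=\{0,1\}$ and we identify a distribution with its mean. For a tuple $p=(p_t)$ of distributions, $x\sim p$ means that the $x_t\sim p_t$ are independent, and $\E_p$ is the corresponding expectation. We write $\TV$ for total variation distance and $v_+$ for $\max\{v,0\}$. Throughout,
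\[
u=\sqrt{\ln\ln(8K)}\ge1,
\]
and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants.

A \emph{schedule} partitions $[T]$ into consecutive nonempty blocks $B_1,\dots,B_k$ of sizes $m_1,\dots,m_k$. In round $j$, the forecaster reports $p_t\in\Delta(\Y)$ for all $t\in B_j$ and then observes $x_{B_j}$. A forecaster $\A$ maps the outcomes of earlier rounds to the current reports. A distribution $\D$ on $\Y^T$ is \emph{admissible} if the outcomes of each round are independent given the outcomes of the earlier rounds. Their conditional laws are denoted by $p^\star_t$, and the truthful forecaster $\Atruth$ reports $p_t=p^\star_t$.

\subsection{Calibration Measures}

A \emph{measure} is a bounded function $\CM:\Y^T\times\Delta(\Y)^T\to[0,\infty)$. A function of the outcomes is \emph{$L$-Lipschitz} if changing one outcome changes it by at most $L$. We omit $L$ when $L=1$. A measure is Lipschitz if $\CM(\cdot,p)$ is Lipschitz for every $p$. For binary outcomes, examples include
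\[
\bias(x,p)=\Big|\sum_{t}(x_t-p_t)\Big|,\qquad
\stepCE(x,p)=\sup_{\theta\in[0,1]}\Big|\sum_{t}(x_t-p_t)\ind{p_t\le\theta}\Big|,
\]
and the smooth calibration error $\smCE(x,p)=\sup_w\sum_tw(p_t)(x_t-p_t)$. The last supremum is over $w:[0,1]\to[-1,1]$ with $|w(v)-w(v')|\le|v-v'|$.

The U-Calibration error $\UCal(x,p)$ of~\cite{KLST23} is the largest regret of $p$ against the best constant forecast, over proper scoring rules with values in $[-1,1]$. As in~\cite{QZ25}, a measure is \emph{decision-theoretic} if it is at least $\Omega(1)\cdot\UCal$. We use the following bounds from~\cite{KLST23} and~\cite[Sections 2.2 and 5.1]{QZ25}: for all $x$, $p$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:ucal}
2\sum_t(x_t-\theta)\ind{p_t<\theta}\le\UCal(x,p)\le8\,\stepCE(x,p).
\end{equation}

\subsection{Truthfulness}

Let $\err_S(\D,\A)$ be the expectation of $S(x,p)$ when $x\sim\D$ and the reports come from $\A$. The measure $S$ is \emph{perfectly truthful} if
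\[
\err_S(\D,\Atruth)\le\err_S(\D,\A)
\]
for every admissible $\D$ and every $\A$. This is $(1,0)$-truthfulness in the notation of~\cite{QZ25}. It is \emph{strictly truthful} if equality holds only when $p=p^\star$ almost surely. Finally,
\[
\cost(S)=\sup_{\D\text{ admissible}}\err_S(\D,\Atruth).
\]
All three notions refer to a fixed schedule.

\section{Technical Overview}

\subsection{One Round}

Fix a report $p$ on $m$ binary events and let $f=\CM(\cdot,p)$. We want to change $f$ slightly so that $q\mapsto\E_qf$ is minimized at $q=p$, with a minimum value that does not depend on $p$. If this is done for every report, then a forecaster who believes $q$ can do no better than to report $q$. The difficulty is that one bounded correction must work for all $q$ at once.

\paragraph{Warm-up: Gaussian outcomes.} Let $x\sim N(d,I)$, where $d=0$ means that the report is correct. For a unit vector $w$ and a function $G\ge0$, the Cameron--Martin formula gives
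\[
\E\big[G(x+sw)\,e^{-s\langle w,x\rangle-s^2/2}\big]=e^{-s\langle w,d\rangle}\,\E[G(x)].
\]
Combine the cases $s=0,1,2$ with coefficients $1,-2,1$. The result is $G$ plus a correction, and its expectation is $(1-e^{-\langle w,d\rangle})^2\,\E[G(x)]$. This is nonnegative, and it vanishes at $d=0$. The correction is bounded if $G(x)\le\min\{e^{\langle w,x\rangle},e^{2\langle w,x\rangle}\}$. So we can correct any function that is large only when a \emph{linear} statistic is large.

\paragraph{Discrete outcomes.} We replace the shift by resampling about $\sqrt m$ coordinates, at rates that depend on their values. The identity then holds up to an error of order $m^{-1/2}\sum_t\TV(p_t,q_t)^2$. A proper scoring rule with weight of order $m^{-1/2}$ absorbs this error and adds only $O(\sqrt m)$ to the measure.

\paragraph{General functions.} Reveal the coordinates in random order and track the conditional expectation of $f$ under $p$. When $n$ coordinates are hidden, its expected increment is $Y_n/n$, where $Y_n$ is linear in the hidden coordinates. Hence $f-\E_pf\approx\sum_nY_n/n$. We cut $f$ into nonnegative pieces, the $n$-th of which is large only when $Y_n$ is large. Correcting that piece costs $O(1/\sqrt n)$, and these costs sum to $O(\sqrt m)$.

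Writing a function as an average of conditionally linear statistics is in the spirit of~\cite{IvHV20}. The small deviation inequality for convex functions in~\cite{PV18}, applied to likelihood ratios of Gaussian mixtures, suggested that bounded corrections should exist. Our proof uses neither result.

\subsection{Many Rounds}

With feedback, a forecaster may try to cancel earlier errors. We therefore charge in each round only the increase in the running maximum of a potential function. This increase is nonnegative and Lipschitz, and its mean under an honest report is at most $\sqrt{m_j}$, so the one-round construction applies. After the correction, the expected charge for an honest round does not depend on earlier reports. Misreporting thus brings no benefit in later rounds.

\section{Barriers to Perfect Truthfulness}

\subsection{The Price of Feedback}

In this subsection the outcomes are binary. Let $b_j=\sum_{t\in B_j}(x_t-\frac12)$. For fair coins, Fact~\ref{fact:moments} gives
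\begin{equation}\label{eq:coins}
\E\sum_j(b_j)_+\ge W/7.
\end{equation}

A \emph{history} lists the outcomes and reports of the first few rounds. Call it \emph{possible} if each of its outcomes has positive probability under the corresponding report. For a perfectly truthful $S$, we have the following property.
\begin{itemize}
\item[($*$)] After any possible history, and for any product distribution $q$ on the remaining outcomes, reporting $q$ minimizes the expectation of $S$.
\end{itemize}
To see this, take the product distribution given by the reports in the history followed by $q$. Compare the truthful forecaster with one that deviates only after this history, which has positive probability. Note that ($*$) uses truthfulness only on product distributions.

\begin{theorem}\label{thm:feedback}
Let $S$ be perfectly truthful, and suppose $S\ge\psi(\bias)$ for a convex nondecreasing function $\psi$. Then the truthful forecaster pays at least $\psi(W/7)$ in expectation on fair coins. In particular, $S\ge\bias$ implies $\cost(S)\ge W/7$.
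\end{theorem}

\begin{proof}
For a history $\sigma$, let $V(\sigma)$ be the expectation of $S$ when all later outcomes are fair coins and all later reports are $\frac12$. Let $\sigma$ be a possible history of $j-1$ rounds, and let $y\in\{0,1\}^{B_j}$. Write $(\sigma;y,v)$ for the extension of $\sigma$ by outcomes $y$ and reports $v$. Apply ($*$) to the distribution that equals $y$ in round $j$ and is fair afterwards. This gives
\[
V(\sigma;y,\tfrac12)\ge V(\sigma;y,y).
\]
Both extensions are possible histories. Also, $V(\sigma)$ is the average of $V(\sigma;y,\frac12)$ over $y$.

Now draw $x$ uniformly. Set $p'_{B_j}=\frac12$ if $b_j>0$, and $p'_{B_j}=x_{B_j}$ otherwise. By the above, the expectation of $V$ does not increase along the histories of $(x,p')$. Since $\bias(x,p')=\sum_j(b_j)_+$, Jensen's inequality and~\eqref{eq:coins} give
\[
V(\emptyset)\ge\E\,S(x,p')\ge\psi(W/7).\qedhere
\]
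\end{proof}

Feedback also constrains the form of a truthful measure. Let $\stepCE_j$ be the step calibration error of the first $j$ rounds, with $\stepCE_0=0$, and let $\stepmax=\max_j\stepCE_j$.

\begin{proposition}\label{prop:max}
If $S\ge\stepCE$ is perfectly truthful, then $S(x,p)\ge\stepmax(x,p)$ whenever $(x,p)$ is a possible history.
\end{proposition}

\begin{proof}
Let $p'$ agree with $p$ in the first $j$ rounds and with $x$ afterwards. Apply ($*$) after round $j$, with the remaining outcomes fixed to those of $x$. Then $S(x,p)\ge S(x,p')\ge\stepCE(x,p')=\stepCE_j(x,p)$.
\end{proof}

The next bound does not assume truthfulness. Its proof is the binary search of~\cite{QZ25}, with one step per round.

\begin{proposition}\label{prop:ucal}
$\cost(\UCal)\ge2W/7$. Hence every decision-theoretic measure has cost $\Omega(W)$.
\end{proposition}

\begin{proof}
Fix a small $\eps>0$. Give all events of round $j$ the probability $v_j$, where $v_1=\frac12$. Set $v_{j+1}=v_j+\eps2^{-j}$ if $b_j>0$, and $v_{j+1}=v_j-\eps2^{-j}$ otherwise. For $\theta=v_{k+1}$, we have $|\theta-\frac12|\le\eps$, and $v_j<\theta$ exactly when $b_j>0$. By~\eqref{eq:ucal}, $\UCal(x,p^\star)\ge2\sum_j(b_j)_+-2\eps T$. As $\eps\to0$, the law of $x$ tends to the uniform one, and~\eqref{eq:coins} applies.
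\end{proof}

\subsection{The Price of Many Outcomes}

\begin{proposition}\label{prop:classes}
Let $k=1$ and $K=2^d$ with $d\ge2$. There is a Lipschitz measure $\CM$ of cost at most $\sqrt T$ such that every perfectly truthful $S\ge\CM$ has cost $\Omega(\min\{T,\sqrt{T\log d}\})$.
\end{proposition}

\begin{proof}
Let $\Y=\{0,1\}^d$. Given $p$, let $i$ be the first bit that is not deterministic under some $p_t$. Let $\CM(x,p)$ be the bias of the reports on bit $i$, or $0$ if there is no such bit. This measure is Lipschitz and has cost at most $\sqrt T$.

Let $x$ be uniform, and let $\F_i$ be generated by the first $i$ bits of all outcomes. The conditional law $q^i$ of $x$ given $\F_i$ is a product distribution. Put $V_i=\E[S(x,q^i)\mid\F_i]$ and $Z_i=|\sum_t(x_{t,i}-\frac12)|$. The quantity $\E[S(x,q^{i-1})\mid\F_i]$ is at least $V_i$ by truthfulness, and at least $Z_i$ because $S\ge\CM$. Hence
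\[
V_{i-1}\ge\E[\max\{Z_i,V_i\}\mid\F_{i-1}].
\]
Since $V_d\ge0$ and the $Z_i$ are independent, backward induction gives $V_0\ge\theta\Pr[\max_iZ_i\ge\theta]$ for every $\theta\ge0$. The standard lower bound on binomial tails is $\Pr[Z_i\ge\theta]\ge e^{-O(1+\theta^2/T)}$ for $\theta\le T/4$. This is $\Omega(1/d)$ when $\theta$ is a small enough constant times $\min\{T,\sqrt{T\log d}\}$, and then $V_0=\Omega(\theta)$.
\end{proof}

\subsection{Richer Reports Do Not Overcome Dependence}

One might hope to handle arbitrary dependence by asking for the whole distribution $\D$ in advance. The penalty could then use counterfactual forecasts, which Theorem~\ref{thm:feedback} does not cover. This does not help. Write $p^\D_t(x)$ for the probability under $\D$ that the $t$-th outcome is $1$, given the prefix $x_{1:(t-1)}$.

\begin{theorem}\label{thm:model}
Suppose that $\E_{x\sim\D}S(x,\D)\le\E_{x\sim\D}S(x,\D')$ for all distributions $\D,\D'$ on $\{0,1\}^T$. Suppose also that $S(x,\D)\ge\bias(x,p^\D(x))$ for all $x$ in the support of $\D$. Then $\E_{x\sim\D}S(x,\D)\ge T/4$ for the uniform $\D$.
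\end{theorem}

\begin{proof}
Order $\{0,1\}^T$ lexicographically. Let $\D_y$ be uniform on $\{x:x\ge y\}$, and let $Q(y)=\sum_{x\ge y}S(x,\D_y)$. If $y'$ is the successor of $y$, the first assumption gives $\sum_{x\ge y'}S(x,\D_y)\ge Q(y')$. So $Q(y)\ge S(y,\D_y)+Q(y')$, and therefore $Q(0^T)\ge\sum_yS(y,\D_y)$.

Along the sequence $y$, the distribution $\D_y$ predicts $1$ whenever $y_t=1$, and at least $\frac12$ whenever $y_t=0$. Thus $S(y,\D_y)$ is at least half the number of zeros in $y$. It follows that $2^{-T}Q(0^T)\ge T/4$.
\end{proof}

\section{A Perfectly Truthful Transformation}

\subsection{The Transformation for One Round}

In the next theorem, it is essential that $H_m$ depends on neither the report $p$ nor the function $f$.

\begin{theorem}\label{thm:round}
For every $m\ge1$ there is a function $H_m:\Delta(\Y)\to[0,74u/\sqrt m]$ with the following property. For every $p\in\Delta(\Y)^m$ and every Lipschitz $f:\Y^m\to[0,\infty)$, there is $g:\Y^m\to\mathbb R$ such that:
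\begin{enumerate}
\item[(a)] For every $x\in\Y^m$,
\[
f(x)-\E_pf-O(u\sqrt m)\le g(x)\le f(x)+O(u\sqrt m).
\]
\item[(b)] For every $q\in\Delta(\Y)^m$, with equality when $q=p$,
\[
\E_qg\ge\sum_{t=1}^mH_m(q_t)+\frac1{\sqrt m\,\ln(8K)}\sum_{t=1}^m\TV(p_t,q_t)^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\delta_t=\TV(p_t,q_t)$. We will construct $h:\Y^m\to\mathbb R$ such that
\begin{gather}
f-\E_pf-O(u\sqrt m)\le h\le f+O(u\sqrt m),\label{eq:close}\\
\E_ph=0,\qquad\text{and}\qquad\E_qh\ge-\frac{36ue^{-u^2}}{\sqrt m}\sum_t\delta_t^2\quad\text{for all }q.\label{eq:almost}
\end{gather}
This suffices. Let $\ell$ be the scoring rule of Fact~\ref{fact:score}, let $\lambda=74ue^{-u^2}/\sqrt m$, and set
\[
g(x)=h(x)+\lambda\sum_t\ell(p_t,x_t),\qquad H_m(v)=\lambda\,\E_{a\sim v}\ell(v,a).
\]
Since $e^{-u^2}=1/\ln(8K)$, we have $0\le\lambda\ell\le74u/\sqrt m$. So~\eqref{eq:close} gives (a). Part (b) follows from~\eqref{eq:almost} and Fact~\ref{fact:score}, because $\lambda/2-36ue^{-u^2}/\sqrt m=ue^{-u^2}/\sqrt m$.

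If $m<64u^2$, then $h=0$ works, since $f\ge0$ and $f-\E_pf\le m\le8u\sqrt m$. From now on assume $m\ge n_0:=\lceil64u^2\rceil$.

\paragraph{Linear statistics.} Draw a uniformly random permutation $\pi$ of $[m]$ and independent samples $z^1,\dots,z^m\sim p$. Let $J_n=\{\pi(1),\dots,\pi(n)\}$. Fix $y\in\Y^m$. For $t\in J_n$ and $a\in\Y$, let $f_{n,t}(a)$ be the value of $f$ at the point that equals $a$ in coordinate $t$, equals $z^n$ on $J_n\setminus\{t\}$, and equals $y$ outside $J_n$. Define
\[
w_{n,t}(a)=f_{n,t}(a)-\E_{a'\sim p_t}f_{n,t}(a'),\qquad Y_n(y)=\sum_{t\in J_n}w_{n,t}(y_t).
\]
Each $w_{n,t}$ has mean zero under $p_t$, and its values lie in an interval of length $1$. In particular, $|w_{n,t}|\le1$. It depends on $y$ only through the coordinates \emph{outside} $J_n$.

Give coordinate $\pi(j)$ the noise rate $\beta_{\pi(j)}=\eta_j:=\min\{1,2u/\sqrt j\}$. Then, for every $n$,
\begin{equation}\label{eq:noise}
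\sum_{t\in J_n}\beta_t=\sum_{j\le n}\eta_j\le4u\sqrt n.
\end{equation}
A \emph{noisy copy} of $x$ is obtained by replacing each $x_t$, independently with probability $\beta_t$, by a fresh sample from $p_t$. We prove the following lemma, and Lemma~\ref{lem:correct} below, after the present proof.

\begin{lemma}\label{lem:linear}
Fix $x$ and let $y$ be a noisy copy of $x$. Over the randomness of $\pi$, $z^1,\dots,z^m$ and $y$,
\[
\E\,\Big|f(y)-\E_pf-\sum_{n=1}^m\frac{Y_n(y)}n\Big|\le14u\sqrt m.
\]
\end{lemma}

\paragraph{Cutting $f$ into pieces.} Let $\varphi_\gamma(v)=\gamma^{-1}\ln(1+e^{\gamma v})$, a smooth version of $v_+$ whose properties are listed in Fact~\ref{fact:softplus}. Write $\varphi=\varphi_{1/\sqrt m}$. For $n_0\le n\le m$, let $\alpha_n=u/\sqrt n\le\frac18$. Define the following functions of $y$, starting from $r_m=f$:
\[
\Delta_n=\frac1n\,\varphi_{2\alpha_n}\big(Y_n-21u\sqrt n\big),\qquad
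r_{n-1}=r_n-\Delta_n,\qquad
G_n=\varphi(r_n)-\varphi(r_{n-1}).
\]
We establish three properties of the pieces $G_n$.

First, they add up to roughly $f$. Their sum telescopes to $\varphi(f)-\varphi(r_{n_0-1})$. We have $\Delta_n\ge Y_n/n-21u/\sqrt n$, $|Y_n|\le n$ and $n_0-1\le8u\sqrt m$. Therefore
\[
r_{n_0-1}\le f-\sum_{n=1}^m\frac{Y_n}n+50u\sqrt m.
\]
Let $y$ be a noisy copy of $x$. Since $\E_pf\ge0$, Lemma~\ref{lem:linear} gives $\E[(r_{n_0-1}(y))_+]\le\E_pf+64u\sqrt m$. By~\eqref{eq:noise}, $\E|f(y)-f(x)|\le4u\sqrt m$. As $f\ge0$ and $v_+\le\varphi(v)\le v_++\sqrt m$, we obtain
\begin{equation}\label{eq:pieces}
f(x)-\E_pf-69u\sqrt m\le\E\sum_{n=n_0}^mG_n(y)\le f(x)+5u\sqrt m.
\end{equation}

Second, $G_n$ is small unless $Y_n$ is large. We have
\begin{equation}\label{eq:integral}
G_n=\Delta_n\int_0^1\varphi'(r_n-\tau\Delta_n)\,d\tau,
\end{equation}
so $0<G_n\le\Delta_n$. By Fact~\ref{fact:softplus}(iii),
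\begin{equation}\label{eq:witness}
G_n\le M_n\min\{e^{\alpha_nY_n},e^{2\alpha_nY_n}\},\qquad\text{where }M_n=\frac{e^{-21u^2}}{2u\sqrt n}.
\end{equation}

Third, $\ln G_n$ is $4\alpha_n$-Lipschitz in the coordinates of $J_n$. Indeed, change $y_t$ for one $t\in J_n$. For every $j\ge n$ we have $t\in J_j$, so the functions $w_{j,\cdot}$ do not change. Hence $Y_j$ changes by at most $1$, and $\Delta_j$ by at most $1/j$. The argument of $\varphi'$ in~\eqref{eq:integral} thus changes by at most
\[
1+\sum_{j=n}^m\frac1j\le2+\ln\frac mn\le2\sqrt{m/n}.
\]
By Fact~\ref{fact:softplus}(ii), the logarithm of the integral changes by at most $2/\sqrt n\le2\alpha_n$, and $\ln\Delta_n$ changes by at most $2\alpha_n$.

\paragraph{Correcting each piece.} The next lemma is the discrete form of the Gaussian warm-up.

\begin{lemma}\label{lem:correct}
Let $J\subseteq[m]$ and $0<\alpha\le\frac18$. For $t\in J$, let $\beta_t\in[2\alpha,1]$, and let $w_t:\Y\to\mathbb R$ have mean zero under $p_t$ and values in an interval of length $1$. Put $Y(y)=\sum_{t\in J}w_t(y_t)$. Let $G:\Y^J\to(0,\infty)$ be such that $\ln G$ is $4\alpha$-Lipschitz and $G\le M\min\{e^{\alpha Y},e^{2\alpha Y}\}$. For $s\in\{0,1,2\}$, define
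\begin{gather*}
\kappa_{s,t}(a,a')=(1-\beta_t)\ind{a'=a}+\big(\beta_t-s\alpha w_t(a)\big)p_t(a'),\\
P_sG(x)=\sum_{y\in\Y^J}G(y)\prod_{t\in J}\kappa_{s,t}(x_t,y_t).
\end{gather*}
Let $M'=M\exp(5\alpha\sum_{t\in J}\beta_t)$. Then $P_1G$ and $P_2G$ take values in $[0,M']$. Moreover, for every $q$,
\[
\E_q\big[P_0G-2P_1G+P_2G\big]\ge-36\alpha^2M'\sum_{t\in J}\delta_t^2,
\]
and the left side is $0$ when $q=p$.
\end{lemma}

Fix $\pi$, the samples $z^j$, and the coordinates of $y$ outside $J_n$. View $G_n$ as a function of the coordinates in $J_n$. We have $\beta_t\ge2\alpha_n$ for $t\in J_n$. By the second and third properties, Lemma~\ref{lem:correct} applies with $J=J_n$, $\alpha=\alpha_n$, $w_t=w_{n,t}$ and $M=M_n$. By~\eqref{eq:noise} and~\eqref{eq:witness},
\[
M'\le M_ne^{20u^2}=\frac{e^{-u^2}}{2u\sqrt n}.
\]
Let $\rho_{n,s}(x)=\E[P_sG_n(x_{J_n})]$. The expectation is over $\pi$, the samples $z^j$, and the coordinates outside $J_n$ of a noisy copy $y$ of $x$. Define
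\[
h=\sum_{n=n_0}^m\big(\rho_{n,0}-2\rho_{n,1}+\rho_{n,2}\big).
\]

\paragraph{Summing over the pieces.} The kernel $\kappa_{0,t}$ produces a noisy copy of coordinate $t$. Hence $\sum_n\rho_{n,0}(x)$ is the expectation in~\eqref{eq:pieces}. The other terms of $h$ contribute at most $\sum_ne^{-u^2}/(u\sqrt n)\le\sqrt m$ in absolute value. This proves~\eqref{eq:close}.

Now let $x\sim q$. Condition on $\pi$, the samples $z^j$, and the coordinates of $y$ outside $J_n$. Since $q$ is a product distribution, $x_{J_n}$ still has law $q_{J_n}$. Each $t$ lies in $J_n$ with probability $n/m$, so Lemma~\ref{lem:correct} gives
\[
\E_qh\ge-\sum_{n=n_0}^m36\cdot\frac{u^2}n\cdot\frac{e^{-u^2}}{2u\sqrt n}\cdot\frac nm\sum_t\delta_t^2\ge-\frac{36ue^{-u^2}}{\sqrt m}\sum_t\delta_t^2.
\]
It also gives $\E_ph=0$. This proves~\eqref{eq:almost}.
\end{proof}

\paragraph{Remaining proofs.} It remains to establish the two lemmas.

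\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $\F_n$ be generated by $(\pi(j),y_{\pi(j)},z^j)_{j>n}$. These $\sigma$-algebras increase as $n$ decreases. Let $F_n$ be the expectation of $f$ when the coordinates in $J_n$ are drawn afresh from $p$ and the others are set to $y$. Then $F_n$ is $\F_n$-measurable, $F_m=\E_pf$ and $F_0=f(y)$. With $\bar w_{n,t}(a)=\E[w_{n,t}(a)\mid\F_n]$, we have
\[
F_{n-1}-F_n=\bar w_{n,\pi(n)}(y_{\pi(n)}).
\]
Given $\F_n$, the index $\pi(n)$ is uniform in $J_n$. With probability $1-\eta_n$ its value is copied from $x$. Otherwise its value is a fresh sample, and the increment has mean zero. So, with $X_n=\sum_{t\in J_n}w_{n,t}(x_t)$, the variable
\[
\xi_n=F_{n-1}-F_n-(1-\eta_n)\frac{X_n}n
\]
has mean zero given $\F_n$. It is $\F_{n-1}$-measurable and $|\xi_n|\le2$. Hence $\E|\sum_n\xi_n|\le2\sqrt m$.

By~\eqref{eq:noise}, $\sum_n\eta_n|X_n|/n\le4u\sqrt m$. Also, $|X_n-Y_n(y)|$ is at most the number of resampled coordinates in $J_n$. Thus $\sum_n\E|X_n-Y_n(y)|/n\le\sum_n4u/\sqrt n\le8u\sqrt m$. Adding the three bounds proves the lemma.
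\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
The kernels are nonnegative, because $|w_t|\le1$ and $\beta_t\ge2\alpha$. Let $s\in\{1,2\}$ and $\gamma=s\alpha\le\min\{\beta_t,\frac14\}$. Using $e^v\le1+v+v^2$ for $|v|\le1$, and $\E_{p_t}w_t=0$, we get
\begin{align*}
\sum_{a'}\kappa_{s,t}(a,a')e^{\gamma w_t(a')}
&\le(1-\beta_t)\big(1+\gamma w_t(a)+\gamma^2\big)+\big(\beta_t-\gamma w_t(a)\big)(1+\gamma^2)\\
&=1+\gamma^2-\gamma w_t(a)(\beta_t+\gamma^2)\\
&\le1+\tfrac94\gamma\beta_t\le e^{5\alpha\beta_t}.
\end{align*}
Since $G\le Me^{\gamma Y}$, multiplying over $t$ gives $P_sG\le M'$.

For the second claim, let $\mu_t=\E_{q_t}w_t$, so that $|\mu_t|\le\delta_t$. Let $D=\sum_{t\in J}\delta_t^2$. Then
\[
\sum_aq_t(a)\kappa_{s,t}(a,\cdot)=(1-s\alpha\mu_t)\,q^s_t,\qquad\text{where }q^s_t=p_t+\frac{1-\beta_t}{1-s\alpha\mu_t}(q_t-p_t)
\]
is a probability distribution. By independence,
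\[
E_s:=\E_q[P_sG]=\E_{q^s}[G]\cdot\prod_{t\in J}(1-s\alpha\mu_t).
\]
If $q=p$, then $E_0=E_1=E_2$, as claimed. In general, we compare the two factors separately.

For $s\in\{0,2\}$,
\[
\TV(q^s_t,q^1_t)\le\frac{\alpha|\mu_t|\,\delta_t}{(1-s\alpha\mu_t)(1-\alpha\mu_t)}\le2\alpha\delta_t^2.
\]
Under any product distribution, the values of $\E[G\mid y_t]$ are within a factor $e^{4\alpha}$ of each other. So moving one marginal by $\eps$ in total variation changes $\E[G]$ by a factor of at most $1+(e^{4\alpha}-1)\eps\le e^{8\alpha\eps}$. Moving the marginals one at a time gives
\[
\E_{q^s}[G]\ge e^{-16\alpha^2D}\,\E_{q^1}[G]\qquad\text{for }s\in\{0,2\}.
\]
For the other factor,
\[
\frac{1-2\alpha\mu_t}{(1-\alpha\mu_t)^2}=1-\frac{\alpha^2\mu_t^2}{(1-\alpha\mu_t)^2}\ge1-2\alpha^2\delta_t^2\ge e^{-4\alpha^2\delta_t^2}.
\]
Together, these give $E_0E_2\ge e^{-36\alpha^2D}E_1^2$. By the AM--GM inequality and $E_1\le M'$,
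\[
E_0-2E_1+E_2\ge2E_1\big(e^{-18\alpha^2D}-1\big)\ge-36\alpha^2M'D.\qedhere
\]
\end{proof}

\paragraph{Computation.} To estimate $g(x)$, draw $\pi$, the samples $z^j$ and a noisy copy $y$ once. All the $w_{n,t}$ can then be computed from $O(Km^2)$ evaluations of $f$. Estimate $\rho_{n,0}(x)$ by $G_n(y)$. For $s\in\{1,2\}$, redraw the coordinates in $J_n$ from the normalized kernels $\kappa_{s,t}(x_t,\cdot)$, evaluate $G_n$, and multiply by $\prod_{t\in J_n}(1-s\alpha_nw_{n,t}(x_t))$. Each such term needs one more evaluation of $f$. The resulting estimate $\hat g$ is unbiased. The terms with $s\in\{1,2\}$ are nonnegative and have total mean $O(\sqrt m)$. So the bounds leading to~\eqref{eq:pieces} also give $\E|\hat g-f(x)|\le\E_pf+O(u\sqrt m)$.

\subsection{The Transformation for Any Schedule}

A \emph{potential} for $\CM$ is a sequence $\Phi_0,\dots,\Phi_k$, where $\Phi_j$ is a real function of the outcomes and reports of the first $j$ rounds. We require that $\Phi_k=\CM$, that $\Phi_j$ is Lipschitz in $x_{B_j}$, and that
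\[
\E_{x_{B_j}\sim p_{B_j}}[\Phi_j]\le\Phi_{j-1}
\]
for every history of $j-1$ rounds and every report $p_{B_j}$. This is analogous to a relaxation in online learning~\cite{RSS12}.

\begin{theorem}\label{thm:main}
Fix a schedule. Every Lipschitz measure $\CM$ has a potential with $\Phi_0=\cost(\CM)$. For every potential, there is a strictly truthful measure $S$ such that, on every input,
\[
\CM\le\max_{0\le j\le k}\Phi_j\le S\le\max_{0\le j\le k}\Phi_j+O(uW),
\]
and $\cost(S)\le\Phi_0+O(uW)$. In particular, for $k=1$ we can achieve
\[
\CM\le S\le\max\{\CM,\cost(\CM)\}+O(u\sqrt T).
\]
\end{theorem}

\begin{proof}
For the first claim, set $\Phi_k=\CM$ and $\Phi_{j-1}=\sup_{p_{B_j}}\E_{x_{B_j}\sim p_{B_j}}[\Phi_j]$. Averages and suprema preserve the Lipschitz property, so this is a potential. An admissible distribution is a choice of a product distribution for each round, given the earlier outcomes. Backward induction therefore gives $\Phi_0=\cost(\CM)$.

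Now take any potential and let $A_j=\max_{i\le j}\Phi_i$. Fix the first $j-1$ rounds and the report $p_{B_j}$. As a function of $x_{B_j}$,
\[
f_j=A_j-A_{j-1}=(\Phi_j-A_{j-1})_+
\]
is nonnegative and Lipschitz. Under $x_{B_j}\sim p_{B_j}$ we have $\E\Phi_j\le A_{j-1}$. Hence $\E f_j\le\E|\Phi_j-\E\Phi_j|\le\sqrt{m_j}$ by Fact~\ref{fact:moments}. Let $g_j$ be given by Theorem~\ref{thm:round} for $p_{B_j}$ and $f_j$. By part (a), $|g_j-f_j|\le Cu\sqrt{m_j}$ for a universal constant $C$. Define
\[
S=\Phi_0+CuW+\sum_{j=1}^kg_j(x_{B_j}).
\]
Since $\Phi_0+\sum_jf_j=A_k$, we have $A_k\le S\le A_k+2CuW$.

Let $\D$ be admissible and let $\A$ be any forecaster. Given the earlier outcomes, the function $g_j$ is fixed and $x_{B_j}\sim p^\star_{B_j}$. Applying part (b) in each round gives
\[
\err_S(\D,\A)\ge\Phi_0+CuW+\E\sum_{j}\sum_{t\in B_j}H_{m_j}(p^\star_t)+\frac{1}{\sqrt T\,\ln(8K)}\,\E\sum_t\TV(p_t,p^\star_t)^2,
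\]
with equality for $\A=\Atruth$. Only the last term depends on $\A$, so $S$ is strictly truthful. The third term is at most $74uW$, which gives the bound on $\cost(S)$.
\end{proof}

\section{Consequences}

\subsection{A Perfectly Truthful Decision-Theoretic Measure}

\begin{corollary}\label{cor:step}
For binary outcomes and any schedule, there is a strictly truthful measure $S$ with $\cost(S)=O(W)$ and
\[
\tfrac18\UCal\le\stepCE\le\stepmax\le S\le\stepmax+O(W).
\]
If the rounds have equal size, some randomized forecaster achieves $\E[S]=O\big(T\sqrt{\log(2k)/k}+\sqrt{kT}\big)$ against every adversary who chooses the outcomes of each round based on the earlier rounds.
\end{corollary}

\begin{proof}
Let $\Phi_j=\stepCE_j+\sum_{i>j}\sqrt{m_i}$. By the triangle inequality, $\stepCE_j-\stepCE_{j-1}$ is at most the step calibration error of round $j$ alone. By Fact~\ref{fact:moments}, that error has mean at most $\sqrt{m_j}$ under $x_{B_j}\sim p_{B_j}$. So $\Phi$ is a potential with $\Phi_0=W$. Apply Theorem~\ref{thm:main} and~\eqref{eq:ucal}.

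For the last claim we use the minimax argument of~\cite{Har22}, as in~\cite{QZ25}. Restrict the forecaster to one common report from $\{0,\frac1k,\dots,1\}$ in each round. The game with payoff $\stepmax$ is then finite, so it suffices to respond to a known randomized adversary. Report the grid point nearest to the conditional mean of the round's average outcome. For each of the $k+1$ relevant thresholds, the cumulative signed error is a martingale with $k$ increments of size at most $T/k$, plus a rounding error of at most $T/k$. The maximal Azuma inequality and a union bound give $\E[\stepmax]=O((T/k)\sqrt{k\log(2k)})$.
\end{proof}

Since $k\le W\le\sqrt{kT}$, this corollary and Proposition~\ref{prop:ucal} show that a perfectly truthful decision-theoretic measure of cost $o(T)$ exists if and only if $k=o(T)$. The potential is explicit, so an unbiased estimate of $S$ can be computed in polynomial time. The same argument approximates the running maximum of $\smCE$ within $O(W)$. Indeed, $\smCE$ is also subadditive over rounds, and $\smCE\le2\,\stepCE$ by integration by parts.

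\paragraph{Completeness and soundness.} Let $k=o(T)$. The measure $S$ is sound because $S\ge\stepCE$, and it is complete in the sense that honest forecasters pay $o(T)$. The definition of completeness in~\cite{QZ25} has two further requirements. One is $S(x,x)=0$. This can be arranged by subtracting $S(x,x)=O(W)$ from $S(x,p)$. The result is still strictly truthful and nonnegative, but the regret bound acquires an additive $O(W)$. The other is that every perfectly calibrated input receives a penalty of $o(T)$. This holds for $k=1$, and in general for inputs that are calibrated at the end of every round. Proposition~\ref{prop:max} shows why the restriction is needed: a perfectly truthful upper bound on $\stepCE$ cannot forgive errors that are cancelled later.

\subsection{Swap Regret}

Consider an agent with finitely many actions and utilities in $[-1,1]$. Its swap regret is the most it could have gained by replacing each of its actions with another one in hindsight.

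\begin{corollary}\label{cor:swap}
Let $T\ge3$ and $N=\lceil\sqrt T/\ln T\rceil$. For binary outcomes and any schedule, there is a strictly truthful measure $S$ of cost $O(\sqrt T\log T+W)$ with the following property. Every agent who rounds each forecast to the nearest multiple of $1/N$ and best-responds to it, with a fixed tie-breaking rule, has swap regret at most $4S(x,p)$.
\end{corollary}

\begin{proof}
Let $n_i$ be the number of forecasts rounded to $v_i=i/N$, and let $e_i$ be the sum of $x_t-v_i$ over those events. The measure
\[
\CM(x,p)=\max_{\theta\in[0,1]}\sum_{i=0}^N\big(|e_i|-n_i|v_i-\theta|\big)_+
\]
is Lipschitz. The agent's optimal expected utility is a convex function of the probability, with slopes in $[-2,2]$. Its second derivative $\nu$ therefore has total mass at most $4$. If $n_i>0$, let $\bar x_i$ be the average outcome in bin $i$, and let $I_i$ be the closed interval between $v_i$ and $\bar x_i$. The gain from changing the action in this bin is $n_i$ times the gap, at $\bar x_i$, between the convex function and a tangent at $v_i$. This is at most
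\[
\int_{I_i}n_i|\bar x_i-\theta|\,d\nu(\theta)=\int_{I_i}\big(|e_i|-n_i|v_i-\theta|\big)\,d\nu(\theta).
\]
Summing over $i$ bounds the swap regret by $4\,\CM$.

By Theorem~\ref{thm:main}, it remains to show that $\cost(\CM)=O(\sqrt T\log T)$. Let $L=8\ln T$. For the truthful forecaster, apply Azuma's inequality to the sum of $x_t-p^\star_t$ over the first $n$ visits to bin $i$, for all $i$ and $n$. With probability $1-O(1/T)$, every bin satisfies $|e_i|\le\sqrt{Ln_i}+n_i/(2N)$. Assume this and fix $\theta$. At most two bins have $|v_i-\theta|<1/N$, and they contribute $O(\sqrt{LT}+T/N)$. Every other bin contributes at most
\[
\Big(\sqrt{Ln_i}-\tfrac12n_i|v_i-\theta|\Big)_+\le\frac L{2|v_i-\theta|}.
\]
These terms sum to $O(LN\log(2N))$. The total is $O(\sqrt T\log T)$, and $\CM\le T$ on the exceptional event.
\end{proof}

\subsection{Every Testable Calibration Error Has a Truthful Estimator}

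Let $\mathcal C$ assign a number in $[0,1]$ to each joint law $\mathcal J$ of one report and one outcome. Assume that $\mathcal C(\mathcal J)=0$ whenever $\mathcal J$ is calibrated, that is, whenever the conditional law of the outcome given the report equals the report. The next result needs no Lipschitz assumption.

\begin{corollary}\label{cor:testable}
Suppose that some $[0,1]$-valued function of $n$ i.i.d.\ samples estimates $\mathcal C(\mathcal J)$ with expected absolute error at most $\eps\le1$, for every $\mathcal J$. Then there is an estimator on $T=O(u^2n^2/\eps^2)$ samples that has expected absolute error at most $3\eps$ and is strictly truthful in the batch setting.
\end{corollary}

\begin{proof}
Split $T=nN$ samples into $N$ groups, and let $\CM$ be the sum of the $N$ estimates. This measure is Lipschitz. For each report $p$, let $g_p$ be given by Theorem~\ref{thm:round} for $f=\CM(\cdot,p)$. By part (b), the estimator $g_p(x)/N$ is strictly truthful. By part (a),
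\[
|g_p(x)-\CM(x,p)|\le\E_{x'\sim p}\CM(x',p)+O(u\sqrt T).
\]
When the pairs $(p_t,x_t)$ are i.i.d.\ from $\mathcal J$, the pairs $(p_t,x'_t)$ are i.i.d.\ from a calibrated law. So $\CM(x',p)$ has mean at most $\eps N$. The expected error of $g_p(x)/N$ is therefore at most $2\eps+O(u\sqrt{n/N})$. Choose $N=O(u^2n/\eps^2)$.
\end{proof}

\appendix
\section{Basic Facts}

\begin{fact}\label{fact:softplus}
For $\gamma>0$, the function $\varphi_\gamma(v)=\gamma^{-1}\ln(1+e^{\gamma v})$ satisfies:
\begin{enumerate}
\item[(i)] $v_+\le\varphi_\gamma(v)\le v_++1/\gamma$ and $0<\varphi_\gamma'<1$.
\item[(ii)] The derivatives of $\ln\varphi_\gamma$ and of $\ln\varphi'_\gamma$ lie in $[0,\gamma]$.
\item[(iii)] $\varphi_\gamma(v)\le\gamma^{-1}\min\{e^{\gamma v/2},e^{\gamma v}\}$.
\end{enumerate}
\end{fact}

\begin{proof}
Put $z=e^{\gamma v}$. Then $\varphi'_\gamma=z/(1+z)$ and $(\ln\varphi'_\gamma)'=\gamma/(1+z)$. The claims follow from $\max\{1,z\}\le1+z\le2\max\{1,z\}$ and $z/(1+z)\le\ln(1+z)\le\min\{\sqrt z,z\}$.
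\end{proof}

\begin{fact}\label{fact:score}
There is $\ell:\Delta(\Y)\times\Y\to[0,\ln(2K)]$ such that, for all $v,v'\in\Delta(\Y)$,
\[
\E_{a\sim v}\big[\ell(v',a)-\ell(v,a)\big]\ge\tfrac12\TV(v,v')^2.
\]
\end{fact}

\begin{proof}
Let $\bar v$ be the average of $v$ and the uniform distribution. Set
\[
\ell(v,a)=-\frac12\ln\bar v(a)-\frac1{2K}\sum_{a'}\ln\bar v(a').
\]
The range is as claimed because $\bar v(a)\ge1/(2K)$. The expectation in the statement equals $\mathrm{KL}(\bar v\,\|\,\bar v')$. By Pinsker's inequality, this is at least $2\TV(\bar v,\bar v')^2=\frac12\TV(v,v')^2$.
\end{proof}

\begin{fact}\label{fact:moments}
Let $x\sim p$ consist of $m$ independent outcomes.
\begin{enumerate}
\item[(i)] If $f$ is Lipschitz, then $\E|f-\E f|\le\sqrt m$.
\item[(ii)] For binary outcomes, $\E\,\stepCE(x,p)\le\sqrt m$.
\item[(iii)] For fair coins, $b=\sum_t(x_t-\frac12)$ satisfies $\E\,b_+\ge\sqrt m/7$.
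\end{enumerate}
\end{fact}

\begin{proof}
Part (i) follows from the Efron--Stein inequality. For (ii), sort the events by $p_t$, as in~\cite{QZ25}. Then $\stepCE$ is at most the largest absolute value of a martingale whose final variance is at most $m/4$, and Doob's $L^2$ inequality applies. For (iii), we have $\E b^2=m/4$ and $\E b^4\le3(m/4)^2$. H\"older's inequality gives $\E|b|\ge(\E b^2)^{3/2}/(\E b^4)^{1/2}\ge\sqrt{m/12}$. By symmetry, $\E\,b_+=\frac12\E|b|\ge\sqrt m/7$.
\end{proof}

\end{document}
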